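# Optimal estimation of the conditional tail after dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the conditional distribution of $Y$ given $X\in\mathbb R^p$ is heavy-tailed with tail-index $\gamma(X)$. If $X$ is replaced by a $q$-dimensional projection $B^\top X$ that does not determine $\gamma(X)$, the conditional distribution becomes a mixture with a continuum of tail-indices. The local-Hill estimator can then have a bias of order $1/\ln n$, and Weissman's extrapolation can be inconsistent. We determine what can be learned from the projected sample when no relation between $B$ and $\gamma$ is assumed. For every $\tau\ge1$, the quantile of level $n^{-\tau}$ can still be estimated with a relative error that is a negative power of $n$. We find the minimax exponent in closed form. It does not depend on $p$, nor on $q$ when $\tau$ is large. The minimax error for the tail-index is of order $(\ln\ln n/\ln n)^2$, and we obtain its exact constant. Consistent extrapolation to the level $\alpha$ stops when $\ln(1/\alpha)$ is of order $(\ln n)^2/\ln\ln n$.

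*Keywords*— Tail-index, extreme quantiles, dimension reduction, omitted covariates, minimax rates

## 1 Introduction

Consider a positive response $Y$ and a covariate $X$ with support $\mathcal X\subset\mathbb R^p$. Suppose that $S(y,x):=\mathbb P(Y>y\mid X=x)$ is regularly varying in $y$ with index $-1/\gamma(x)$. From $n$ independent observations, one wants to estimate the tail-index and, above all, conditional quantiles lying beyond the data. The usual tools are local versions of the estimators of Hill [10] and Weissman [16]. They need many large observations in a small neighborhood. Unless $p$ is small, $X$ is therefore first replaced by a projection $B^\top X$ of dimension $q<p$. Ways of choosing $B$ are proposed by Gardes [7], Aghbalou et al. [1] and Bousebata et al. [2].

Known polynomial rates, such as those of Yoshida [18], require the tail-index to be exactly a function of the retained covariates. Gardes and Podgorny [8] described what happens for an arbitrary $B$. The distribution of $Y$ given $B^\top X=B^\top x_0$ is still heavy-tailed, with tail-index

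$$\xi_B(B^\top x_0)=\max\{\gamma(x);\ x\in\mathcal X,\ B^\top x=B^\top x_0\}.\tag{1}$$

Their estimator of the central tail-index subspace minimizes an average of local-Hill estimates of (1) over all candidate matrices, including those that lose information. They prove that these estimates are uniformly consistent, without a rate.

A rate is delicate because projection destroys the second order condition behind the polynomial rates of Hall and Welsh [9]. Given $Y>y$, the covariate approaches the maximizers of $\gamma$ at a speed that can be logarithmic in $y$, see Yang [17]. For distributions known only to converge this slowly to their Pareto limit, the bounds of Drees [6] leave only logarithmic rates. An error of order $1/\ln n$ on the tail-index is just large enough to make Weissman's estimator inconsistent at the level $1/n$. The same difficulty arises whenever a variable that affects the tail-index has not been recorded.

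This paper gives the minimax theory of the projected tail. Quantiles of level $n^{-\tau}$ can be estimated at a polynomial rate for every $\tau\geq1$, and we compute the optimal exponent (Theorem 1). We also find the exact asymptotic minimax error for (1) (Theorem 2) and the order of the largest possible extrapolation range (Theorem 3). To our knowledge, these results are new even for $q=0$, where no covariate is kept.

The starting point is that, up to a remainder, $\ln Y$ is a mixture of exponential variables. Estimation of the mixing distribution in such models is studied by Jewell [11] and by Rebafka and Roueff [14]. The closest result on extrapolation is deterministic. Brown and Grabovsky [3] show that two normalized completely monotone functions that agree to precision $\varepsilon$ on $[0,1]$ can differ by $\varepsilon^{(2/\pi)\arcsin(1/t)+o(1)}$ at $t>1$, and by no more. In our problem the precision varies with the level, so the useful range of levels has a free boundary. Moreover, the error is relative to a tail whose decay rate is unknown.

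Several general ideas are borrowed. The free boundary problem is of the kind treated by Saff and Totik [15]. The reduction to a modulus of continuity goes back to Donoho and Liu [5], and complex analysis is used to evaluate such moduli by Polyanskiy and Wu [12]. Selecting the most regular model compatible with the data follows Davies [4].

Section 2 describes the model and the constants that govern the rates. Section 3 contains the estimators and the main results. Upper bounds are proved in Section 4 and lower bounds in the Appendix.

## 2 Tail of the projected distribution

### 2.1 Framework

Fix $0\le q<p$, a matrix $B\in\mathbb R^{p\times q}$ with orthonormal columns and a point $x_0$. Let $d:=p-q$. We use orthonormal coordinates $x=(z,w)\in\mathbb R^q\times\mathbb R^d$ centered at $x_0$, with $z=B^\top(x-x_0)$, and we write $X=(Z,W)$. The *projected sample* consists of $n$ independent copies $(Z_i,Y_i)$ of $(Z,Y)$. If $q=0$, then $\|Z\|=0$ and conditioning on $Z$ has no effect.

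For $\rho>0$ and $K\ge1$, let $\mathcal P(\rho,K)$ be the set of distributions of $(X,Y)$ satisfying the following model and conditions.

**(M)** For all $x\in\mathcal X$ and $y\ge1$,
$$S(y,x)=y^{-1/\gamma(x)}\left[c(x)+y^{-\rho/\gamma(x)}r(y,x)\right].$$

**(C.1)** The support $\mathcal X$ is compact and convex. It lies between the balls of center $x_0$ and radii $1/K$ and $K$, and $X$ has a density $f$.

**(C.2)** On $\mathcal X$, the functions $f$, $c$ and $\gamma$ are $K$-Lipschitz with values in $[1/K,K]$.

**(C.3)** For all $y\geq1$, the function $r(y,\cdot)$ is bounded by $K$ and is $K(1+\ln y)$-Lipschitz.

This is the usual Hall model with Lipschitz coefficients. It contains conditional Fréchet and Burr distributions with Lipschitz parameters. Nothing links $B$ to $\gamma$.

For $h>0$, let $\mathbb E_h$ be the expectation given $\|Z\|\le h$. Let $\mathbb E_0$ be the expectation given $Z=0$, defined by the density proportional to $f(0,\cdot)$. Put $F_h(t):=\mathbb E_h[S(e^t,X)]$. Our targets are the index $\xi:=\xi_B(B^\top x_0)$ and the quantile
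$$Q(\alpha):=\inf\{y>0;\ F_0(\ln y)\le\alpha\}.$$

### 2.2 Preliminary result

Let $\mathbb H:=\{\zeta\in\mathbb C;\ \operatorname{Re}\zeta\ge0\}$ and
$$\mu_h(\cdot):=\mathbb E_h\left[c(X)\,\mathbb I\{1/\gamma(X)\in\cdot\}\right],\qquad L_h(\zeta):=\int e^{-s\zeta}\mu_h(\mathrm ds).$$
For $t\geq0$, put $R_h(t):=F_h(t)-L_h(t)$. The next result is a quantitative form of [8, Proposition 1].

**Proposition 1.** *Let $a:=1/\xi$. There is $C=C(p,\rho,K)$ such that, for every distribution in $\mathcal P(\rho,K)$, all $0\le h\le1/(2K)$, $\zeta\in\mathbb H$ and $t\ge0$:*

*i) $\mu_h$ has mass at most $K$ and is carried by $[a-Ch,K]$, and $\mu_0([a,a+u])\ge u^d/C$ for $u\in[0,1]$;*

*ii) $|L_h(\zeta)-L_0(\zeta)|\le Ch|1+\zeta|e^{-(a-Ch)\operatorname{Re}\zeta}$;*

*iii) $|R_h(t)|\le Ce^{-(1+\rho)(a-Ch)t}$ and $|R_h(t)-R_0(t)|\le Ch(1+t)e^{-(1+\rho)(a-Ch)t}$.*

If $\gamma$ is a function of $B^\top x$, then $\mu_0$ is a point mass and the projected distribution is in the Hall class. In general it is not, but its main term $L_0$ remains analytic.

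### 2.3 Main definitions

Introduce the constants
$$\theta:=\frac{\pi}{2(1+2\rho)},\qquad b:=\frac{2\theta}{\pi\sin\theta}\in\left(\frac2\pi,1\right),\qquad\kappa:=\frac{\theta\cot\theta}{\pi^2}.$$
For $\tau>b$, let
$$\psi(\tau):=\frac1{2\theta}\arctan\left(\tan\theta\,\sqrt{1-b^2/\tau^2}\right)-\frac12,\qquad v(\tau):=\frac1\pi\arctan\frac{b\cos\theta}{\sqrt{\tau^2-b^2}}+\tau\psi(\tau).$$
Differentiation gives $v'=\psi\in(-1/2,0)$. As $\tau\to\infty$, we have $\psi(\tau)\sim-\kappa/\tau^2$ and $v(\tau)\sim\kappa/\tau$. In particular, $v$ is positive.

**Definition 1.** *For $\tau>b$, the extrapolation exponent is*
$$v_q(\tau):=\min_{0<\lambda\le1}\left\{\frac{1-\lambda}{q+2}+\lambda v(\tau/\lambda)\right\}.\tag{2}$$

The derivative in $\lambda$ of the expression in braces is $v(u)-u\psi(u)-1/(q+2)$ with $u=\tau/\lambda$. It increases with $\lambda$. The minimum is thus attained at $\lambda=\min(1,\tau/\tau_q)$, where
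$$\tau_q:=b\sqrt{1+\cos^2\theta\,\cot^2\frac{\pi}{q+2}}.$$
Hence $0<v_q(\tau)\le1/(q+2)$ and
$$v_q(\tau)=\begin{cases}1/(q+2)+\tau\psi(\tau_q)&\text{if }\tau<\tau_q,\\ v(\tau)&\text{if }\tau\ge\tau_q.\end{cases}$$

## 3 Estimation of the projected tail

### 3.1 General procedure

We look for objects that have the properties in Proposition 1 and agree with the data at all thresholds and bandwidths. Put
$$N:=\ln n,\quad K_n:=\ln N,\quad J:=\lceil\log_2n\rceil,\quad h_j:=2^{-j}N^{-4},$$
and let $\mathcal H:=\{h_0,\dots,h_J\}$ and $\mathcal G:=\{0,1/n,2/n,\dots,n\}$. Among the observations with $\|Z_i\|\le h$, let $\widehat F_h(t)$ be the proportion for which $\ln Y_i>t$. It is set to zero if there is no such observation.

**Definition 2.** *A fit of order $\rho'\ge0$ consists of a number $a\in[1/K_n,K_n]$ and, for $h\in\mathcal H\cup\{0\}$, positive measures $\mu_h$ with Laplace transforms $L_h$ and functions $R_h:\mathcal G\to\mathbb R$. With $a_*:=a-N^{-3}$, they must satisfy the following for all $h\in\mathcal H$, $\zeta\in\mathbb H$ and $t\in\mathcal G$.*

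**(H.1)** *All the measures have mass at most $K_n$ and are carried by $[a_*,K_n]$. Moreover, $\mu_0$ is carried by $[a,K_n]$ and $\mu_0([a,a+u])\ge u^d/K_n$ for $u\in[0,1]$.*

**(H.2)** $|L_h(\zeta)-L_0(\zeta)|\le K_nh|1+\zeta|e^{-a_*\operatorname{Re}\zeta}$.

**(H.3)** $|R_h(t)|\le K_ne^{-(1+\rho')a_*t}$ *and* $|R_h(t)-R_0(t)|\le K_nh(1+t)e^{-(1+\rho')a_*t}$.

**(H.4)** $L_h(t)+R_h(t)\ge0$ *and* $\big|[L_h(t)+R_h(t)]^{1/2}-\widehat F_h(t)^{1/2}\big|\le N(nh^q)^{-1/2}$.

For fixed $a$ and $\rho'$, these constraints are convex. A fit of a given order is also a fit of every smaller order.

**Definition 3.** *Choose a fit of the largest possible order in $\mathcal G$, and denote its components by $\widehat a$, $\widehat L_0$, and so on. Set*
$$\widehat\xi_n:=1/\widehat a\qquad\text{and}\qquad\widehat Q_n(\alpha):=\exp\big(\widehat L_0^{-1}(\alpha)\big).$$
*If $\rho$ is known, also set $\widehat\xi_n^{(\rho)}:=(a_{\min}a_{\max})^{-1/2}$, where $a_{\min}$ and $a_{\max}$ are the infimum and supremum of $a$ over the fits of order $\rho$. An estimator equals $1$ if the required fit does not exist.*

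The inverse exists because $\widehat L_0$ is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$. The data enter through finitely many counts, so any choice based on these counts is measurable. The estimators $\widehat\xi_n$ and $\widehat Q_n$ use neither $\rho$ nor $K$, and no threshold or bandwidth has to be selected.

### 3.2 Main results

For an estimator $\check T_n$ of a positive quantity $T$, let
$$\mathcal R_n(\check T_n,\varepsilon):=\sup_{\mathbb P\in\mathcal P(\rho,K)}\mathbb P\left(|\ln(\check T_n/T)|>\varepsilon\right).$$
Infima below are over all estimators based on the projected sample. The upper bounds hold for every $K$. The lower bounds hold as soon as $K$ exceeds a constant $K_0(p,\rho)$.

**Theorem 1.** *Let $\alpha_n=n^{-\tau}$ with $\tau>b$, which covers every $\tau\ge1$. There is $C>0$ such that*
$$\mathcal R_n\left(\widehat Q_n(\alpha_n),\,(\ln n)^Cn^{-v_q(\tau)}\right)\to0.$$
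*For every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{\check Q_n}\ \mathcal R_n\left(\check Q_n(\alpha_n),\,n^{-v_q(\tau)-\varepsilon}\right)\ge\frac12.$$

The number of discarded directions has no effect on the exponent. For $\tau\ge\tau_q$, the number of retained directions has none either. For instance, if $\rho=1$, then $b=2/3$ and $\tau_2<1$. For $q\le2$, the exponent is then $0.098$ at the level $1/n$ and $0.047$ at the level $1/n^2$, to three decimal places.

For the tail-index, the discarded directions appear in the leading constant.

**Theorem 2.** *Let*
$$\delta_n:=\frac{d^2}{\kappa}\left(\frac{\ln\ln n}{\ln n}\right)^2.$$
*The minimax relative error for $\xi$ is asymptotically $\delta_n/2$. That is, for every $\varepsilon\in(0,1)$,*
$$\mathcal R_n\left(\widehat\xi_n^{(\rho)},(1+\varepsilon)\frac{\delta_n}2\right)\to0\quad\text{and}\quad\liminf_{n\to\infty}\ \inf_{\check\xi_n}\ \mathcal R_n\left(\check\xi_n,(1-\varepsilon)\frac{\delta_n}2\right)\ge\frac12.$$
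*The adaptive estimator satisfies $\mathcal R_n(\widehat\xi_n,(1+\varepsilon)\delta_n)\to0$.*

The last result says how far one can extrapolate.

**Theorem 3.** *Let $\alpha_n\le1/n$ and $\ell_n^*:=\kappa(\ln n)^2/(d\ln\ln n)$.*

*i) If $\limsup\ln(1/\alpha_n)/\ell_n^*<1/2$, then $\mathcal R_n(\widehat Q_n(\alpha_n),\varepsilon)\to0$ for every $\varepsilon>0$.*

*ii) If $\liminf\ln(1/\alpha_n)/\ell_n^*>2$, then $\liminf_n\inf_{\check Q_n}\mathcal R_n(\check Q_n(\alpha_n),A)\ge1/2$ for every $A>0$.*

### 3.3 Comparison with the local-Hill estimator

Let $X$ be uniform on $[-1,1]^p$ and let $S(y,x)=y^{-1-\|w\|_\infty}$. For $K$ large, this distribution belongs to $\mathcal P(\rho,K)$ for every $\rho$. Here $\xi=1$, $Y$ is independent of $Z$, and
$$F_0(t)=d!\,t^{-d}e^{-t}\left(1+\mathcal O(e^{-t/2})\right).\tag{3}$$

Consider the local-Hill estimator $\widehat\xi^{(H)}$ of [8], based on the $k_n$ largest of $m_n$ local responses. Take the usual polynomial tuning: $k_n\ge n^\varepsilon$ and $k_n/m_n=n^{-s+o(1)}$, with $\varepsilon>0$ and $s\in(0,1)$. The logarithm $t_n$ of the random threshold satisfies $F_0(t_n)m_n/k_n\to1$ in probability, so $t_n/N\to s$. Given $t_n$, the unordered log-excesses are independent. By (3), they have mean $1-d/t_n+\mathcal O(t_n^{-2})$ and bounded variance. Hence
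$$\big(\widehat\xi^{(H)}-\xi\big)\ln n\xrightarrow{\ \mathbb P\ }-d/s.$$

Let $\alpha_n=n^{-\tau}$ with $\tau\ge1$. Weissman's estimator is given by $\ln\widehat Q^{(W)}=t_n+\widehat\xi^{(H)}\ln(k_n/(m_n\alpha_n))$. On the other hand, (3) gives
$$\ln Q(\alpha_n)=t_n+\ln(k_n/(m_n\alpha_n))-d\ln(\tau/s)+o_{\mathbb P}(1).$$
Therefore
$$\ln\frac{\widehat Q^{(W)}}{Q(\alpha_n)}\xrightarrow{\ \mathbb P\ }-d\left(\frac\tau s-1-\ln\frac\tau s\right)<0.$$
The quantile is underestimated by a factor exponential in $d$, whereas $\widehat Q_n(\alpha_n)$ converges at a polynomial rate.

## Conclusion

A projection need not capture the whole tail-index for extreme quantiles to be estimable at a polynomial rate. Once the projection may lose information, however, estimating the tail-index and estimating extreme quantiles become very different problems, and the optimal procedure for the second fits the whole mixture.

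The results are asymptotic and the exponents are small. We make no claim on finite sample behavior or on computing time. The lower bounds concern the projected sample and do not apply to procedures that also use $W$. Two constants remain open: the threshold in Theorem 3, located within a factor four, and the cost of not knowing $\rho$ in Theorem 2, at most a factor two.

## 4 Proofs

From now on, $n$ is large. The letter $C$ denotes constants that depend only on $p$, $\rho$, $K$ and the fixed numbers $\tau$ and $\varepsilon$. For $\zeta\in\mathbb H$, $s>0$, $t\geq0$ and $M>0$, let
$$k(\zeta,s):=\ln\left|\frac{\zeta+s}{\zeta-s}\right|=\operatorname{artanh}\frac{2s\operatorname{Re}\zeta}{|\zeta|^2+s^2},\qquad\omega_M(t):=\min\left\{\rho t,\frac{(M-t)_+}2\right\}.$$
With $e^M$ observations, $e^{-\omega_M(t)}$ is the relative precision available at the level $e^{-t}$. Its two branches come from the remainder in (M) and from sampling.

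### 4.1 Preliminary results

**Lemma 1.** *There is a nonnegative $\sigma\in L^2(0,b)$ with $2\int_0^bs\sigma(s)\mathrm ds=\kappa$ whose potential*
$$V(\zeta):=\int_0^bk(\zeta,s)\sigma(s)\,\mathrm ds$$
*satisfies $V=\omega_1$ on $[0,b]$ and $V=v\ge\omega_1$ on $(b,\infty)$. It is continuous and bounded on $\mathbb H$, vanishes on the imaginary axis, and is harmonic in $\{\operatorname{Re}\zeta>0\}\setminus(0,b]$.*

**Proof –** For $\zeta\notin[-b,b]$, the principal square root of $1-b^2/\zeta^2$ has positive real part. The formula for $\psi$ thus defines an even analytic function on $\mathbb C\setminus[-b,b]$. It is bounded except for logarithmic singularities at $\pm s_*$, where $s_*:=b\sin\theta=1/(1+2\rho)$.

For $s\in(0,b)$, let $y(s):=\tan\theta\sqrt{b^2/s^2-1}$. Then $y(s)>1$ if and only if $s<s_*$. The boundary values of the arctangent give
$$\operatorname{Re}\psi(s+i0)=\begin{cases}\rho&\text{if }s<s_*,\\-1/2&\text{if }s>s_*,\end{cases}\qquad\operatorname{Im}\psi(s+i0)=\frac1{4\theta}\ln\left|\frac{1+y(s)}{1-y(s)}\right|=:\pi\sigma(s).$$
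Since $\psi$ is even, commutes with conjugation and vanishes at infinity, Cauchy's formula yields
$$\psi(\zeta)=\int_0^b\left(\frac1{\zeta+s}-\frac1{\zeta-s}\right)\sigma(s)\,\mathrm ds.$$
Letting $\zeta\to\infty$ gives $2\int s\sigma=\kappa$.

The potential $V$ is continuous because $\sigma\in L^2$. It is harmonic off the slit, and it vanishes on the imaginary axis and at infinity. Its horizontal derivative is $\operatorname{Re}\psi$. Integrating along horizontal segments that approach the real axis shows that $V$ has slope $\rho$ on $(0,s_*)$ and slope $-1/2$ on $(s_*,b)$. Thus $V=\omega_1$ on $[0,b]$. On $(b,\infty)$, we have $V'=v'$ and both functions vanish at infinity, so $V=v$. Finally, $V\geq0$ and $V'>-1/2$ there, so $V\ge\omega_1$. ■

Put $V_M(\zeta):=MV(\zeta/M)$ for $M>0$, and $V_M:=0$ for $M\le0$.

**Lemma 2.** *Let $M>0$. Let $G$ be continuous on $\mathbb H$ and analytic in its interior. If $|G|\le1$ on $\mathbb H$ and $|G|\le e^{-\omega_M}$ on $[0,bM]$, then $|G|\le e^{-V_M}$ on $\mathbb H$.*

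**Proof –** The function $\ln|G|+V_M$ is subharmonic and bounded above in the half-plane slit along $(0,bM]$. By Lemma 1, its upper limit is nonpositive at every finite boundary point. The maximum principle for subharmonic functions bounded above allows one exceptional boundary point, here infinity [13, Theorem 3.6.9]. ■

**Lemma 3.** *The collection in Proposition 1 is a fit of order $\rho$ with probability tending to one, uniformly on $\mathcal P(\rho,K)$.*

**Proof –** Conditions (H.1)–(H.3) follow from Proposition 1, since $C\le K_n$ and $Ch_0\le N^{-3}$. Condition (H.4) is automatic when $nh^q<N^2$.

Otherwise, the number $m$ of observations with $\|Z_i\|\le h$ is binomial with mean at least $nh^q/C$. Except with probability $e^{-N^2/C}$, it is at least half its mean. Given $m$, the variable $m\widehat F_h(t)$ is binomial with parameters $m$ and $F_h(t)$. The Kullback–Leibler divergence between Bernoulli laws with parameters $u$ and $u'$ is at least $(\sqrt u-\sqrt{u'})^2$. Chernoff's bound therefore gives
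$$\mathbb P\left(|\widehat F_h(t)^{1/2}-F_h(t)^{1/2}|>x\ \middle|\ m\right)\le2e^{-mx^2}.$$
Take $x=N(nh^q)^{-1/2}$ and sum over the $\mathcal O(n^2N)$ pairs $(h,t)$. ■

The remaining arguments are deterministic. Let $M_j:=\ln(nh_j^{q+2}/N^2)$ and
$$\mathcal E_n(\zeta):=e^{-V_{M_0}(\zeta)}+|1+\zeta|\sum_{j=0}^Jh_je^{-V_{M_j}(\zeta)}.$$

**Lemma 4.** *Let $(a,\mu_h,R_h)$ and $(\tilde a,\tilde\mu_h,\tilde R_h)$ be two fits of order $\rho-1/n$ for the same sample, with $a\le\tilde a$. Put $a_*:=a-N^{-3}$ and*
$$\Delta_h(\zeta):=e^\zeta(L_h-\tilde L_h)(\zeta/a_*).$$
*Then $|\Delta_0|\le CK_n^2\mathcal E_n$ on $\mathbb H$.*

**Proof –** Note that $1/a_*\le2K_n$. By (H.1), $\Delta_h$ is the Laplace transform of a signed measure on $[0,K_n/a_*]$ with total variation at most $2K_n$. Together with (H.2), this gives, on $\mathbb H$,
$$|\Delta_h|\le2K_n,\qquad|\Delta_h'|\le2K_n^2/a_*,\qquad|\Delta_h(\zeta)-\Delta_0(\zeta)|\le CK_n^2h|1+\zeta|.\tag{4}$$
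Let $\Gamma_h(t):=e^t(R_h-\tilde R_h)(t/a_*)$ for $t\in a_*\mathcal G\cap[0,N]$. By (H.3),
$$|\Gamma_h(t)|\le CK_ne^{-\rho t},\qquad|\Gamma_h(t)-\Gamma_0(t)|\le CK_n^2h(1+t)e^{-\rho t}.\tag{5}$$
At the point $t/a_*$, both $L_h+R_h$ and $\tilde L_h+\tilde R_h$ are at most $2K_ne^{-t}$. By (H.4), their square roots differ by at most $2N(nh^q)^{-1/2}$. Hence
$$|\Delta_{h_j}(t)+\Gamma_{h_j}(t)|\le CK_nh_je^{-(M_j-t)/2}.\tag{6}$$

Set $h_{J+1}:=0$, $M_{-1}:=M_0$, $G_{-1}:=\Delta_{h_0}$ and
$$G_j(\zeta):=\frac{\Delta_{h_{j+1}}(\zeta)-\Delta_{h_j}(\zeta)}{h_j(1+\zeta)},\qquad0\le j\le J.$$
By (4), all these functions are bounded by $CK_n^2$ on $\mathbb H$.

Suppose that $M_j>0$, which implies $j<J$. By (5) and (6), $|G_j|\le CK_n^2e^{-\omega_{M_j}}$ at the points of $a_*\mathcal G$ in $[0,M_j]$. Between consecutive grid points, each $\Delta_h$ varies by at most $2K_n^2/n$. Since $1/n\le h_ie^{-M_i/2}$ for all $0\le i\le J$, the bound extends to the whole of $[0,M_j]$. Lemma 2 gives $|G_j|\le CK_n^2e^{-V_{M_j}}$ on $\mathbb H$. This also holds when $M_j\le0$. We conclude with the identity
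$$\Delta_0=G_{-1}+(1+\zeta)\sum_{j=0}^Jh_jG_j.\qquad■$$

**Lemma 5.** *i) If $\tau>b$ and $t=\tau N+\mathcal O(\ln N)$, then $\mathcal E_n(t)\le N^Cn^{-v_q(\tau)}$.*

*ii) If $\operatorname{Re}\zeta\ge N^{3/2}$, then $\mathcal E_n(\zeta)\le C(1+N^{-4}|\zeta|)\exp(-\kappa N^2\operatorname{Re}(1/\zeta))$.*

**Proof –** i) Let $\lambda_j:=M_j/N<1$. Then $h_j\le Nn^{-(1-\lambda_j)/(q+2)}$. If $\lambda_j\le0$, this is at most $Nn^{-v_q(\tau)}$. If $\lambda_j>0$, the bound $|v'|\le1/2$ gives
$$V_{M_j}(t)=N\lambda_jv(\tau/\lambda_j)+\mathcal O(\ln N).$$
In both cases, $h_je^{-V_{M_j}(t)}\le N^Cn^{-v_q(\tau)}$ by (2). This suffices, because $J$, $t$ and $1/h_0$ are bounded by powers of $N$.

ii) For $0<s\le N$, the second expression of $k$ gives $k(\zeta,s)\ge2s(1-1/N)\operatorname{Re}(1/\zeta)$. By Lemma 1,
$$V_{M_j}(\zeta)\ge(1-1/N)\,\kappa\,(M_j)_+^2\operatorname{Re}(1/\zeta).$$
We have $(M_j)_+^2\ge N^2-2N(N-M_j)$, $N-M_j\le(q+3)\ln(1/h_j)$ and $\operatorname{Re}(1/\zeta)\le N^{-3/2}$. Thus
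$$V_{M_j}(\zeta)\ge\kappa N^2\operatorname{Re}(1/\zeta)-CN^{-1/2}\ln(1/h_j).$$
Finally, $h_0^{-C/\sqrt N}$ is bounded and $\sum_jh_j^{1-C/\sqrt N}=\mathcal O(N^{-4})$. ■

### 4.2 Proofs of main results

**Proof of Proposition 1 –** Let $\mathcal X_z:=\{w;\ (z,w)\in\mathcal X\}$. For $h>0$ and $\|z\|\le h$, the points $(\pm z/(Kh),0)$ belong to $\mathcal X$. Convexity then gives
$$(1-Kh)\mathcal X_0\subset\mathcal X_z\subset(1+Kh)\mathcal X_0.\tag{7}$$
Every point of the convex slab $\mathcal X\cap\{\|z\|\le h\}$ is therefore within $Ch$ of the fiber $\{0\}\times\mathcal X_0$. It follows that $1/\gamma\ge a-Ch$ on the slab. This proves the statement on the support and the first bound in iii). The bound on the mass follows from $c\le K$.

Let $\varphi$ be $1$-Lipschitz and bounded by $1$ on the slab. By (7), the symmetric difference of $\mathcal X_z$ and $\mathcal X_0$ has volume at most $Ch$. So $\int_{\mathcal X_z}(\varphi f)(z,w)\mathrm dw$ differs from its value at $z=0$ by at most $Ch$. Since $\int_{\mathcal X_z}f(z,w)\mathrm dw\ge1/C$, we obtain
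$$|\mathbb E_h\varphi(X)-\mathbb E_0\varphi(X)|\le Ch.$$
Applying this to suitable multiples of $ce^{-\zeta/\gamma}$ and $e^{-(1+\rho)t/\gamma}r(e^t,\cdot)$ proves ii) and iii).

Finally, let $w^*$ maximize $\gamma(0,\cdot)$. For $u\in[0,1]$, the set $w^*+u(\mathcal X_0-w^*)$ is contained in $\mathcal X_0$ and has volume at least $u^d/C$. On this set, $1/\gamma(0,\cdot)\le a+Cu$. This completes the proof of i). ■

For the upper bounds, we work on the event of Lemma 3. The true collection and the fit selected in Definition 3 are then both of order $\rho-1/n$, so Lemma 4 applies to them.

**Proof of the upper bounds in Theorems 1 and 3 –** Label the two fits as in Lemma 4. Let $\Phi(t):=L_0(t/a_*)$ and $\tilde\Phi(t):=\tilde L_0(t/a_*)$. Both have logarithmic derivative at most $-1$. Using (H.1) with $u=a_*/t$, we get
$$K_n^{-C}t^{-d}e^{-t}\le\Phi(t)\le K_ne^{-t},\qquad N/2\le t\le2N^2.$$

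Let $\ell:=\ln(1/\alpha)\in[bN,N^2]$. The solution $t$ of $\Phi(t)=\alpha$ satisfies $|t-\ell|\le C\ln N$. By Lemma 4,
$$|\tilde\Phi(t)/\alpha-1|\le K_n^Ct^d\mathcal E_n(t).$$
If this bound is at most $1/2$, the solution of $\tilde\Phi=\alpha$ lies within twice this bound of $t$.

For the true distribution, (M) gives $|R_0(s)|\le K^2e^{-\rho s/\xi}L_0(s)$. Proposition 1 gives $L_0^{-1}(\alpha)/\xi\ge\ell-C\ln N$. Since $F_0$ is nonincreasing and $(\ln L_0)'\le-1/K$, it follows that $|\ln Q(\alpha)-L_0^{-1}(\alpha)|\le N^C\alpha^\rho$. Altogether,
$$\left|\ln\frac{\widehat Q_n(\alpha)}{Q(\alpha)}\right|\le K_n^Ct^d\mathcal E_n(t)+N^C\alpha^\rho,\tag{8}$$
provided the right-hand side tends to zero.

If $\alpha=n^{-\tau}$, Lemma 5 i) and the inequalities $v_q(\tau)\le v(\tau)\le\omega_1(b)\le\rho\tau$ prove the upper bound in Theorem 1.

Under the assumption of Theorem 3 i), there is $\varepsilon>0$ such that $\kappa N^2/t\ge(2d+\varepsilon)\ln N$. If $t\ge N^{3/2}$, Lemma 5 ii) gives $t^d\mathcal E_n(t)\le CN^{-\varepsilon}$. Otherwise, we use that $\mathcal E_n$ is nondecreasing on $[bN,\infty)$, so that $\mathcal E_n(t)\le\mathcal E_n(N^{3/2})\le Ce^{-\kappa\sqrt N}$. In both cases, the right-hand side of (8) tends to zero. ■

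**Proof of the upper bounds in Theorem 2 –** Put $\delta:=(1+\varepsilon)\delta_n$ and $A:=\kappa N^2$. It suffices to show that any two fits as in Lemma 4 satisfy $\tilde a<a+\delta a_*$. All admissible values of $\ln a$, including the true one, then lie in an interval of length $\delta$, and both upper bounds follow.

Suppose that $\tilde a\ge a+\delta a_*$. Let $\nu$ be the image of $\mu_0-\tilde\mu_0$ under $s\mapsto(s-a)/a_*$. It is carried by $[0,\infty)$ and is nonnegative on $[0,\delta)$. Its Laplace transform is $D(\zeta)=e^{\zeta N^{-3}/a_*}\Delta_0(\zeta)$.

For $u\in\mathbb R$, termwise Laplace inversion gives
$$I(u):=\sum_{j\ge0}\frac{A^ju_+^{j+2}}{j!\,(j+2)!}=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=1/\delta}e^{u\zeta+A/\zeta}\,\frac{\mathrm d\zeta}{\zeta^3}.$$
Since $N^{3/2}\le1/\delta\le N^2$, Fubini's theorem, Lemma 4 and Lemma 5 ii) yield
$$\int I(\delta-u)\,\nu(\mathrm du)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=1/\delta}e^{\delta\zeta+A/\zeta}D(\zeta)\frac{\mathrm d\zeta}{\zeta^3}\le CK_n^2\delta^2.\tag{9}$$

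Only the interval $[0,\delta)$ contributes to the left-hand side. Restrict it further to $[0,\delta/K_n]$, whose $\nu$-mass is at least $\delta^dK_n^{-C}$ by (H.1). Keeping the term $j=\lfloor\sqrt{Au}\rfloor$ in the series shows that
$$I(u)\ge u^2\exp\left((2+o(1))\sqrt{Au}\right)\quad\text{as }Au\to\infty.$$
Since $\sqrt{A\delta}=d\sqrt{1+\varepsilon}\,\ln N$, the left-hand side of (9) is at least
$$\delta^2N^{2d(\sqrt{1+\varepsilon}-1)+o(1)}.$$
This contradicts (9). ■

## Appendix – Proof of the lower bounds

We use Le Cam's two-point argument. Suppose that the projected samples of two distributions in $\mathcal P(\rho,K)$ are at total variation distance $o(1)$, and that their targets satisfy $|\ln(T^+/T^-)|>2\varepsilon_n$. Then $\mathcal R_n(\check T_n,\varepsilon_n)\ge1/2-o(1)$ for every estimator. To build such a pair, we discretize the potential of Lemma 1.

### Preliminary results

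**Lemma 6.** *For $M$ large, there are $t_1,\dots,t_m\in(0,bM]$ such that the measure giving mass $1/M$ to each $t_j/M$ converges weakly to $\sigma(s)\mathrm ds$ as $M\to\infty$, and such that*
$$\Pi(\zeta):=\prod_{j=1}^m\frac{\zeta-t_j}{\zeta+t_j}$$
*satisfies $|\Pi(t)|\le e^{-\omega_M(t)}$ and $|\Pi'(t)|\le CMt^{-1}e^{-\omega_M(t)}$ for all $t>0$.*

**Proof –** Divide $[0,b]$ into consecutive cells of $\sigma$-mass $1/M$, the last one possibly lighter. Let $s_1,s_2,\dots$ be their right endpoints.

Fix $s\in(0,1]$. The function $k(s,\cdot)$ increases on $(0,s)$ and decreases on $(s,\infty)$. Assign to each closed cell not containing $s$ its endpoint nearest to $s$. This assignment is injective, and the integral of $Mk(s,\cdot)\sigma$ over the cell is at most the value of $k(s,\cdot)$ at that endpoint. If one point $s_i$ is deleted, at most three cells have no assigned point. By the Cauchy–Schwarz inequality, they contribute to $MV(s)$ at most
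$$\sqrt{3M}\left(\int k(s,\cdot)^2\sigma\right)^{1/2}\le C\sqrt M.$$
Since $V\ge\omega_1$, we obtain
$$\sum_ik(t,Ms_i)\ge\omega_M(t)-C\sqrt M,\qquad0<t\le M,$$
even after one term is deleted.

Take as zeros the points $Ms_i$, together with $\lceil M^{4/5}\rceil+1$ copies of each of $M^{3/4}$ and $bM$. The weak convergence is clear, and $m\le CM$. We have $k(t,u)\ge2\min(t/u,u/t)$. Even after one deletion, the copies of $M^{3/4}$ therefore contribute at least $2M^{1/20}t\ge\rho t$ on $[0,M^{3/4}]$. The copies of $bM$ contribute at least $2M^{11/20}\ge C\sqrt M$ on $[M^{3/4},M]$. For $t\geq M$, we have $\omega_M(t)=0$.

Hence $|\Pi|\le e^{-\omega_M}$ on $(0,\infty)$, and this remains true if any one factor is removed. The derivative of each factor is at most $1/(2t)$, which gives the bound on $\Pi'$. ■

The next lemma produces a perturbation that is positive near the origin and nearly invisible in the data.

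**Lemma 7.** *Fix $\varepsilon\in(0,1)$ and let $\delta:=(1-\varepsilon)d^2(\ln M)^2/(\kappa M^2)$. There is a real function $\nu\in L^1(0,\infty)$ with Laplace transform $D$, and there is $\eta=\eta_M\to0$, such that:*

*i) $\|\nu\|_1\le\eta$, and $\nu(u)=d\,u^{d-1}$ for $u\in(0,\delta)$;*

*ii) $|D(t)|+|D'(t)|\le\eta e^{-\omega_M(t)}$ for all $t>0$;*

*iii) $D(t)\ge e^{-M(v(s)+o(1))}$ if $t/M\to s>b$.*

**Proof –** Let $A:=2\sum_jt_j$. By Lemmas 1 and 6, $A\sim\kappa M^2$. Let $\beta_\pm$ be the convolution over $j$ of the measures
$$\operatorname{Dirac}(0)\pm2t_je^{\pm t_ju}\,\mathbb I\{u>0\}\,\mathrm du.$$
Their Laplace transforms are $\Pi$ for $\beta_-$ and, on $\{\operatorname{Re}\zeta>M\}$, $1/\Pi$ for $\beta_+$. Thus $\beta_-*\beta_+=\operatorname{Dirac}(0)$. Note that $\beta_+$ is positive.

Let $g_0(u):=d\,u^{d-1}\mathbb I\{u>0\}$ and $g:=(\beta_+*g_0)\mathbb I_{(0,\delta)}$. Define
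$$g_1:=g-2g(\cdot-\delta)+g(\cdot-2\delta),\qquad\nu:=\beta_-*g_1.$$
On $(0,\delta)$, we have $\nu=\beta_-*\beta_+*g_0=g_0$. With hats denoting Laplace transforms,
$$D=\Pi\,\widehat g_1,\qquad\widehat g_1(\zeta)=(1-e^{-\delta\zeta})^2\,\widehat g(\zeta).$$

Take $x:=\sqrt{A/\delta}$. Since $x/M\to\infty$,
$$\beta_+([0,\delta])\le\frac{e^{\delta x}}{\Pi(x)}=e^{(2+o(1))\sqrt{A\delta}}=M^{2d\sqrt{1-\varepsilon}+o(1)}.$$
Consequently,
$$\|g\|_1\le\delta\|g\|_\infty\le d\,\delta^d\beta_+([0,\delta])\le M^{-\varepsilon d+o(1)}.\tag{10}$$

For real $y$, we have $|\Pi(iy)|=1$ and $|\Pi'(iy)|\le A/y^2$. Hence $|\Pi'(iy)\widehat g_1(iy)|\le A\delta^2|\widehat g(iy)|$. As $g_1$ is supported in $[0,3\delta]$, Plancherel's theorem gives
$$\|\nu\|_2\le4\|g\|_2,\qquad\|u\nu\|_2\le(12\delta+A\delta^2)\|g\|_2.$$
By the Cauchy–Schwarz inequality,
$$\|\nu\|_1\le\sqrt\delta\,\|(1+u/\delta)\nu\|_2\le(16+A\delta)\,\delta\|g\|_\infty.$$
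This tends to zero by (10), since $A\delta=\mathcal O((\ln M)^2)$. Point i) follows.

For $t>0$, we have $0\le\widehat g_1(t)\le\min(1,\delta t)\|g\|_1$ and $|\widehat g_1'(t)|\le12\delta\|g\|_1$. Point ii) follows from Lemma 6, from (10) and from $M\delta\le1$.

If $t/M\to s>b$, the weak convergence in Lemma 6 gives $-M^{-1}\ln\Pi(t)\to v(s)$. Since $g\ge g_0$ on $(0,\delta)$, we also have $\widehat g_1(t)\ge M^{-C}$. This proves iii). ■

### The two distributions

We use Lemma 7 with $M:=\lambda N+2\ln N$ in two settings.

- **Setting A:** $\lambda$ is the minimizer in (2), $u_0:=0$ and $\phi(z):=(h-\|z\|)_+$, where $h:=n^{-(1-\lambda)/(q+2)}$.
- **Setting B:** $\lambda:=1$, $u_0:=\delta$ and $\phi:=1$.

Let $X=(Z,W)$ be uniform on $[-1,1]^p$. Then $U:=\|W\|_\infty^d$ is uniform on $[0,1]$ and independent of $Z$. In both settings, $\mathbb E[\phi(Z)^2]\le Cn^{\lambda-1}$.

Put $\Lambda:=1+\rho$, and let $\nu^\pm$ be the positive and negative parts of $\nu$. Define the measures
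$$m_z^\pm:=\tfrac14\operatorname{Dirac}(u_0)+\tfrac14\operatorname{Uniform}[u_0,\Lambda]+\phi(z)\nu^\pm(u)\mathbb I_{[0,\Lambda]}(u)\,\mathrm du,$$
with total masses $c^\pm(z)\in[1/2,1/2+\eta]$. Let $1/\gamma^\pm(x)-1$ be the quantile of order $\|w\|_\infty^d$ of $m_z^\pm/c^\pm(z)$, extended by continuity at $w=0$. For $n$ large, $1/\gamma^\pm(x)=1+u_0$ whenever $\|w\|_\infty^d\in[1/8,3/8]$. Fix a Lipschitz probability density $\varphi$ supported in this interval.

Let $t_*:=M/(1+2\rho)$. Let $\chi$ equal $0$ on $[0,t_*-1]$, equal $1$ on $[t_*,\infty)$ and be linear in between. Put
$$D_\Lambda(t):=\int_0^\Lambda e^{-ut}\nu(u)\,\mathrm du,\qquad H(t):=e^{-t}\left[\chi(t)D(t)-D_\Lambda(t)\right].$$
For $t\ge0$, define
$$S^-(e^t,x):=c^-(z)e^{-t/\gamma^-(x)},\qquad S^+(e^t,x):=c^+(z)e^{-t/\gamma^+(x)}+\phi(z)\varphi(\|w\|_\infty^d)H(t).$$
The remaining conditional mass of $Y$ is spread uniformly on $(0,1)$.

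**Lemma 8.** *In both settings, for $K\ge K_0(p,\rho)$ and $n$ large, these formulas define distributions $\mathbb P^\pm\in\mathcal P(\rho,K)$. The total variation distance between their projected samples tends to zero.*

**Proof –** We first check (C.2). On $[u_0,\Lambda]$, the distribution function of $m_z^\pm/c^\pm(z)$ increases at rate at least $1/(4\Lambda)$. It is also uniformly Lipschitz in $z$. When there is no mass below $u_0$, the quantile is therefore Lipschitz in its order and in $z$.

By Lemma 7 i), the only other case is $m^+$ in Setting B, which does not depend on $z$. Its quantile equals $(c^+)^{1/d}\|w\|_\infty$ until it reaches $\delta$, and is Lipschitz afterwards. In all cases, $\gamma^\pm$ takes values in $[1/(2+\rho),1]$, and $c^\pm$ and $\gamma^\pm$ have Lipschitz constants depending only on $p$ and $\rho$.

Next, write $e^tH=-(1-\chi)D+(D-D_\Lambda)$. By Lemma 7, the first term and its derivative are bounded by $C\eta e^{-\rho t}\mathbb I\{t\le t_*\}$. The second term and its derivative are bounded by $C\eta e^{-\Lambda t}$. For this derivative, use the integral over $(\Lambda,\infty)$ when $t\ge1$, and bound $D'$ and $D_\Lambda'$ separately when $t<1$. Since $u_0M\le1$, we obtain, almost everywhere,
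$$|H(t)|+|H'(t)|\le C\eta e^{-(1+\rho)(1+u_0)t}.$$
The correction involving $H$ is present only where $1/\gamma^+=1+u_0$. Thus $S^+(\cdot,x)$ decreases to zero, $S^+(1,x)<1$, and (M) and (C.3) hold.

Let $F_z^\pm$ be the survival function of $\ln Y$ given $Z=z$. By construction, for $t\geq0$,
$$F_z^-(t)=e^{-t}\int e^{-ut}m_z^-(\mathrm du),\qquad F_z^+(t)-F_z^-(t)=\phi(z)e^{-t}\chi(t)D(t).\tag{11}$$
The two conditional laws coincide below $t_*-1$. Above this point, their densities differ by at most $C\phi(z)e^{-t-(M-t)_+/2}$, and the density under $\mathbb P^-$ is at least $e^{-(1+u_0)t}/4$. The chi-square divergence between the two laws of $(Z,Y)$ is therefore at most
$$C\,\mathbb E[\phi(Z)^2]\int_0^\infty e^{-(1-u_0)t-(M-t)_+}\mathrm dt\le Cn^{\lambda-1}Me^{-M}\le\frac C{nN}.$$
The divergence between the two samples is at most $e^{C/N}-1$, which tends to zero. ■

### Proofs of the lower bounds

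**Proof for Theorem 1 –** Use Setting A, and let $t^\pm$ be the value of $\ln Q(\alpha_n)$ under $\mathbb P^\pm$. Since $e^{-t}/4\le F_0^-(t)\le e^{-t}$, we have $t^-=\tau N+\mathcal O(1)$. Hence $t^-/M\to\tau/\lambda>b$ and $\chi(t^-)=1$. By (11),
$$F_0^+(t^-)=\alpha_n+he^{-t^-}D(t^-).$$
The density associated with $F_0^+$ is at most $Ce^{-t}$. Lemma 7 iii) then gives
$$t^+-t^-\ge hD(t^-)/C\ge n^{-(1-\lambda)/(q+2)-\lambda v(\tau/\lambda)+o(1)}=n^{-v_q(\tau)+o(1)}.\qquad■$$

**Proof for Theorem 2 –** In Setting B, we have $\xi=1$ under $\mathbb P^+$ and $\xi=1/(1+\delta)$ under $\mathbb P^-$. The logarithms differ by $(1-\varepsilon+o(1))\delta_n$, and $\varepsilon$ is arbitrary. ■

**Proof of Theorem 3 ii) –** Use Setting B and let $\ell:=\ln(1/\alpha_n)$. We have $F_0^-(t)\le e^{-(1+\delta)t}$. Under $\mathbb P^+$, the correction involving $H$ vanishes at the points where $1/\gamma^+<1+\delta$. Keeping only these points gives, for $t\ge1/\delta$,
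$$F_0^+(t)\ge e^{-t}\int_0^\delta e^{-ut}d\,u^{d-1}\mathrm du\ge e^{-t-1}t^{-d}.$$
The two values of $\ln Q(\alpha_n)$ thus differ by at least
$$\frac{\delta\ell}{1+\delta}-d\ln\ell-2.\tag{12}$$
By assumption, $\ell\ge2(1+\varepsilon')\ell_n^*$ for some $\varepsilon'>0$. Since $\delta_n\ell_n^*=d\ln N$ and $\ell/\ln\ell$ is increasing,
$$\delta\ell\ge(1-\varepsilon+o(1))(1+\varepsilon')\,d\ln\ell.$$
For $\varepsilon$ small enough, (12) therefore tends to infinity. ■
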